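# Memory and accuracy of discrete-time equivalent-control based sliding mode controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best accuracy that a sampled sliding mode controller can reach with a given amount of memory is determined up to a constant factor, for every small timestep $h$. The plant is an exactly known LTI system of relative degree one, and the matched perturbation has Hölder smoothness $s>0$. Apart from the equivalent control, the input uses only the sliding variable and a finite memory. Accuracy means the asymptotic worst-case error at the sampling instants. With no memory, the optimal accuracy is better than the classical order $h$: it is $h^{4/3}$ for $s=1$ and $h^{14/9}$ for $s=2$, and its exponent grows like $\ln s$. The optimal orders are attained from every initial state, under a large enough input bound independent of $h$. Among memoryless controllers whose input error is no larger in order than that of the implicit controller, the latter has order-optimal accuracy exactly when $s\le1$. For a scalar plant with an unknown time-varying gain, no memory of fixed size improves on the order $h$.

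**Key-words:** sliding mode control, sampled-data system, implicit discretization, finite memory, entropy.

## 1 Introduction

In continuous time, a sliding mode controller cancels a matched perturbation exactly, and it needs no memory to do so. Sampling destroys this property, and much work has gone into recovering part of it. The explicit discretization of the sign function leaves an error of order $h$, together with numerical chattering [1, 2]. The implicit discretization removes the chattering [3, 4, 5]. Huber, Acary and Brogliato [6] combined it with an exact discrete equivalent control, so that the remaining error, still of order $h$, comes from the perturbation alone. After a numerical comparison with saturated controllers, they judged the implicit law to be the best compromise between input and output chattering. They left a better attenuation of the perturbation as future work.

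All the improvements of order known to us add memory to the controller. Examples are the delayed perturbation estimate of [7], higher-order sliding modes [8], and their proper implicit discretizations [9, 10]. The last two papers also prove lower bounds over all causal controllers. Such bounds do not say whether memory is needed, or how much. The internal model principle [11] does not answer this question, since it concerns exact robust regulation. Data-rate theorems [12] constrain the communication channel rather than the memory.

We answer the question for the plant of [6],

$$\dot x(t)=Ax(t)+B\big(u^{eq}(t)+u^s(t)+\xi(t)\big),\qquad \sigma(t)=Cx(t),\tag{1}$$

with $x\in\mathbb R^n$, $\sigma\in\mathbb R^p$ and $CB$ nonsingular. The matrices are known exactly, $\xi$ has smoothness $s$, and $u^s$ is computed from the current sample of $\sigma$ and a finite memory. For $0\le\theta\le s$ set

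$$\Gamma(\theta)=\int_\theta^s\frac{\mathrm dx}{\lceil x\rceil+1},\qquad M(\theta)=\sum_{i\ge0}\big(\theta-\Gamma(\theta)-i\big)_+ .\tag{2}$$

Theorem 1 shows that

$$p\,M(\theta)\log_2(1/h)+\mathcal O(1)$$

bits of memory are necessary and sufficient for an asymptotic error $\mathcal O(h^{1+\theta})$ at the sampling instants. No memory at all is needed when $\theta\le\Gamma(\theta)$.

A scalar example shows where $\Gamma$ comes from. Let $y_{k+1}=w_k+d$, where $d$ is an unknown constant and the controller chooses $w_k$. Fix $\lambda>0$. If $w_0\equiv0$ and $w_1\equiv z-y_1$ modulo $\lambda$, then $y_2\equiv z$ modulo $\lambda$, whatever $d$ is. A group of low digits of $y$ can therefore deliver a message at every second step. Now let $d$ drift by $h$ per step, and ask for $|y|\lesssim h^\theta$. The digits between the scales $h^\theta$ and $h$ are usable, and half of them can be read at each step. They must describe $d$ to precision $h^\theta$. This gives $\theta=(1-\theta)/2$, that is $\theta=1/3$. Since $\sigma=hy$, the accuracy is $h^{4/3}$.

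Several ingredients have precedents. Signalling through the plant goes back to Witsenhausen [13]. The treatment of groups of digits as separate channels comes from [14] and was used in decentralized control in [15]. Periodic gains replace controller dynamics in [16]. Our lower bound adapts the entropy argument for symmetrical multilevel diversity coding [17], in the sliding-window form of [18]. To our knowledge, the formula (2) is new, and so is the fact that a memoryless time-invariant law can improve on the order $h$.

Section 2 describes the sampled model. The controllers are built in Section 3, and the lower bound is proved in Section 4. Section 5 combines the two, then studies input chattering and gain uncertainty. Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the maximum norm, $x_+=\max(x,0)$, $\Delta d_k=d_{k+1}-d_k$ and $t_k=kh$. The integer nearest to $x$ is $[x]$, and all ties are broken by a fixed rule. Unless stated otherwise, the constants in $\mathcal O$, $\lesssim$ and $\asymp$ depend only on $(A,B,C,s)$, and $h$ is below a threshold that depends only on these data. Throughout, $r=\lceil s\rceil$.

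**Definition 1.** The class $\Xi_s$ consists of the $C^{r-1}$ functions $\xi:\mathbb R_+\to\mathbb R^p$ such that, for all $t,t'$,

$$\|\xi^{(j)}(t)\|\le1\quad(0\le j<r),\qquad \|\xi^{(r-1)}(t)-\xi^{(r-1)}(t')\|\le|t-t'|^{s-r+1}.$$

Thus $s=1$ gives bounded Lipschitz perturbations. Any multiple of $\Xi_s$ reduces to $\Xi_s$ by scaling.

## 2 The equivalent-control based discrete-time controller

The inputs are held constant on $[t_k,t_{k+1})$, and $u_k$ denotes the value of $u^s$ there. Let $B^*=\int_0^he^{A\tau}B\,\mathrm d\tau$. We use the exact equivalent control of [6],

$$u_k^{eq}=(CB^*)^{-1}C(I-e^{Ah})x_k .$$

Integrating (1) shows that $y_k=(CB^*)^{-1}\sigma_k$ satisfies

$$y_{k+1}=y_k+u_k+d_k,\qquad d_k=\int_0^1K_h(\tau)\,\xi(t_k+h\tau)\,\mathrm d\tau,\tag{3}$$

where $K_h(\tau)=h(CB^*)^{-1}Ce^{Ah(1-\tau)}B$. One has $K_h=I+\mathcal O(h)$, $\int_0^1K_h=I$ and $\|\sigma_k\|\asymp h\|y_k\|$.

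**Lemma 1.** *Let $\xi\in\Xi_s$. Then $\|\Delta^jd_k\|\le\frac32h^{\min(j,s)}$ for $0\le j\le r$, and $\|d_k-\xi(t)\|\le\frac32h^{\min(1,s)}$ for $t\in[t_k,t_{k+1}]$.*

*Proof.* For $j<r$, the $j$-th difference of $\xi$ with step $h$ is a $j$-fold integral of $\xi^{(j)}$, so it is bounded by $h^j$. The $r$-th difference is an $(r-1)$-fold integral of $\xi^{(r-1)}(\cdot+h)-\xi^{(r-1)}$, so it is bounded by $h^s$. Both claims follow from $\|K_h\|\le3/2$ and $\int_0^1 K_h=I$. ∎

We call a real sequence *admissible* if $|\Delta^jd_k|\le2h^{\min(j,s)}$ for all $k\ge0$ and $0\le j\le r$. This property is preserved by time shifts.

In the coordinates (3), the implicit discretization of $-\alpha\operatorname{Sgn}(y)$ is

$$u_k=-\operatorname{proj}_{[-\alpha,\alpha]^p}(y_k).\tag{4}$$

For $\alpha>2$ it eventually gives $y_{k+1}=d_k$ and $u_k=-d_{k-1}$, as in the discrete-time sliding phase of [6].

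**Definition 2.** An *$N$-state controller* is a Borel map $\kappa:\mathbb R^p\times Q\to\mathbb R^p\times Q$, with $|Q|\le N$, applied as

$$(u_k,q_{k+1})=\kappa(y_k,q_k).$$

It may depend on $h$, $s$ and the plant. It is *memoryless* if $N=1$. Its *accuracy* is

$$\mathcal A(\kappa)=\sup_{y_0,\,q_0,\,\xi\in\Xi_s}\ \limsup_{k\to\infty}\|\sigma_k\|.$$

The infimum of $\mathcal A(\kappa)$ over all $N$-state controllers is denoted by $\mathcal E(h,N)$.

The explicit, implicit and saturated laws compared in [6] are memoryless. A digital controller that keeps $b$ bits between two samples has $N=2^b$ states.

The function $\theta-\Gamma(\theta)$ has slope at least one, is negative at $0$, and equals $s$ at $s$. Let $\theta_0\in(0,s)$ be its zero. Then $M$ vanishes on $[0,\theta_0]$ and has slope at least one on $[\theta_0,s]$.

Given $\theta\in[\theta_0,s]$, put $\mu=\lceil\theta\rceil$ and $x_{\mu-1}=\theta$. For $\mu\le m\le r$ put $x_m=\min(m,s)$ and $\ell_m=x_m-x_{m-1}$. (The plant state is not used again.) Then

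$$\sum_{m=\mu}^r\ell_m=s-\theta,\qquad\sum_{m=\mu}^r\frac{\ell_m}{m+1}=\Gamma(\theta).\tag{5}$$

Finally, let $g_m(x)=\sum_{i=0}^{m-1}(x-i)_+$, so that $M(\theta)=g_\mu(\theta-\Gamma(\theta))$.

**Lemma 2.** *Let $1\le m\le r$, $x\geq 0$ and $\eta\ge h^x$. Suppose that $d$ is admissible and that the integers $b_0,\dots,b_{m-1}$ satisfy $|\eta b_j-d_{k+j}|\le\eta$. Then*

$$|\Delta^ib_0|\le2^i+2h^i/\eta\qquad(0\le i<m).\tag{6}$$

*The number of integer lists satisfying (6) is $\mathcal O(h^{-g_m(x)})$.*

*Proof.* Taking differences gives (6). A list is determined by these $m$ differences, and the $i$-th has $\mathcal O(\max(1,h^{i-x}))$ possible values. ∎

## 3 Discrete-time controllers with finite memory

Fix $\theta\in[\theta_0,s]$. The components of (3) are decoupled, so we first take $p=1$. Writing $w_k=y_k+u_k$, the dynamics is $y_{k+1}=w_k+d_k$ with $d$ admissible.

### 3.1 Storing data in the sliding variable

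**Lemma 3.** *There exist a number $\varepsilon$ and an integer $R$ with*

$$h^\theta\le\varepsilon\lesssim h^\theta,\qquad 4^{r+2}h^{-\Gamma(\theta)}\le R\lesssim h^{-\Gamma(\theta)},$$

*and two Borel rules with the following properties, for every admissible $d$.*

1. *From $y_k$, $k\bmod(r+1)!$, any real $v_k$ and any integers $z_{k,1},\dots,z_{k,\mu}$, the first rule computes $w_k$ with $|w_k-v_k|\le\varepsilon$.*
2. *If the first rule is used at every step, then for $k\ge r+1$ the second computes $\sum_{j=1}^\mu z_{k-j,j}$ modulo $R$ from $y_k$ and $k\bmod(r+1)!$.*

*Proof.* For $\mu\le m\le r$, let $R_m$ be the least power of the $m$-th prime that is at least $4^{r+2}h^{-\ell_m/(m+1)}$. Set $R=\prod_m R_m$.

A *slot* is a pair $(m,i)$ with $\mu\le m\le r$ and $0\le i\le m$. Order the slots lexicographically. Starting from the last one, give the slot $(m,i)$ the period

$$\lambda=2^{r+3}R_m\lambda',$$

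where $\lambda'$ is the period of the next slot, or $h^s$ if there is none. Let $\varepsilon$ be the period of the first slot. The bounds on $R$ and $\varepsilon$ follow from (5). For every slot $(m,i)$ we also have

$$\lambda'\ge h^s\prod_{m'>m}h^{-\ell_{m'}}=h^{\min(m,s)}.\tag{7}$$

*Writing.* At time $k$, the slot $(m,i)$ has the phase $j\in\{0,\dots,m\}$ given by $j\equiv k-i$ modulo $m+1$. Put $\Lambda_j=(-1)^{m-j}\binom mj$, $\Lambda_{-1}=0$, and $z_{k,l}=0$ for $l>\mu$. The target of the slot is

$$\omega=\frac1{\Lambda_j}\Big(\Lambda_{j-1}\frac{y_k}\lambda+\frac{z_{k,m+1-j}}{R_m}\Big).$$

Start from $w=v_k$ and visit the slots in order. At each one, move $w$ by at most $\lambda/2$ so that $w/\lambda\equiv\omega$ modulo $1$. Let $w_k$ be the final value.

Successive periods decrease by a factor of at least two. Hence $|w_k-v_k|\le\varepsilon$, and the moves made after a given slot add up to at most $\lambda'$. For each slot it follows that

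$$\Lambda_j\frac{y_{k+1}}\lambda\equiv\Lambda_{j-1}\frac{y_k}\lambda+\frac{z_{k,m+1-j}}{R_m}+\Lambda_j\frac{d_k+\zeta_k}\lambda\pmod 1,\qquad|\zeta_k|\le\lambda'.\tag{8}$$

*Reading.* Let $k\ge r+1$ and fix $m$. Exactly one slot $(m,i)$ has phase $0$ at time $k$. Sum (8) for this slot over the times $k-m-1,\dots,k-1$. The sum telescopes and $\Lambda_m=1$, so

$$\frac{y_k}\lambda\equiv\frac1{R_m}\sum_{l=1}^\mu z_{k-l,l}+\frac{\Delta^md_{k-m-1}+\zeta}\lambda\pmod1,\qquad|\zeta|\le2^m\lambda'.$$

By (7), the last fraction has modulus at most $(2+2^m)\lambda'/\lambda\le1/(4R_m)$. Thus $[R_my_k/\lambda]$ equals the required sum modulo $R_m$. The $R_m$ are pairwise coprime, and the Chinese remainder theorem gives the sum modulo $R$. ∎

### 3.2 Prediction of the perturbation

We now run a polynomial predictor of $d$. Its low digits travel through the plant, and only its high digits are kept in memory.

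**Lemma 4.** *Let $\bar\varepsilon=2^{r+2}\varepsilon$. There is a Borel law $(w_k,q_{k+1})=\kappa^0(y_k,q_k)$, with $\mathcal O(h^{-M(\theta)})$ memory states and $|w_k|\le5$ everywhere, which has the following property. Started from $y_0=0$ and a fixed state $q^0$, it gives $|y_k|\le\bar\varepsilon$ for all $k\ge r+2$ and every admissible $d$.*

*Proof.* Let $\chi_j=(-1)^{j+1}\binom\mu j$, so that $\chi_{\mu+1}=0$. Admissibility gives

$$\Big|d_k-\sum_{j=1}^\mu\chi_jd_{k-j}\Big|\le2h^{\min(\mu,s)}\le2\varepsilon.\tag{9}$$

At time $k$ the law computes $E_k=[y_k/\varepsilon]$ and an integer $P_k$ defined below. It applies Lemma 3 with

$$v_k=-\varepsilon P_k,\qquad z_{k,j}=\chi_jP_k+\chi_{j+1}E_k .$$

For any choice of $P_k$,

$$|y_{k+1}-(d_k-\varepsilon P_k)|\le\varepsilon,\qquad|\varepsilon(P_k+E_{k+1})-d_k|\le\tfrac32\varepsilon.\tag{10}$$

For $k\ge r+1$ define

$$P_k^*=\sum_{j=1}^\mu\chi_j(P_{k-j}+E_{k-j+1})=\chi_1E_k+\sum_{j=1}^\mu z_{k-j,j}.$$

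By Lemma 3, the residue of $P_k^*$ modulo $R$ is available at time $k$. By (9) and (10),

$$|\varepsilon P_k^*-d_k|\le2\varepsilon+\tfrac32(2^\mu-1)\varepsilon\le2^{r+1}\varepsilon.\tag{11}$$

Set $\eta=2^{-r-2}R\varepsilon$. Then $\eta\ge2^{r+2}\varepsilon$ and $\eta\ge h^{\theta-\Gamma(\theta)}$. Define integers $P_k$ and $b_k$ as follows.

- For $k\le r$, take $P_k=0$, and compute $b_k=[y_{k+1}/\eta]$ at time $k+1$.
- For $k\ge r+1$, let $P_k$ be the integer congruent to $P_k^*$ modulo $R$ that is nearest to $(\eta/\varepsilon)\sum_{j=1}^\mu\chi_jb_{k-j}$. Compute $b_k=[\varepsilon P_k/\eta]$ at time $k$.

We show by induction that $|\eta b_k-d_k|\le\eta$ for all $k$, and that $P_k=P_k^*$ for $k\ge r+1$. For $k\le r$, use (10). For $k\ge r+1$, the induction hypothesis, (9) and (11) give

$$\Big|\eta\sum_{j=1}^\mu\chi_jb_{k-j}-\varepsilon P_k^*\Big|\le(2^\mu-1)\eta+2\varepsilon+2^{r+1}\varepsilon\le2^r\eta=\frac{R\varepsilon}4 .$$

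Hence $P_k=P_k^*$, and $|\eta b_k-d_k|\le\eta/2+2^{r+1}\varepsilon\le\eta$. Now (10) and (11) give $|y_{k+1}|\le\bar\varepsilon$ for $k\ge r+1$.

The memory holds $\min(k,r+2)$, $k\bmod(r+1)!$, and the last $\mu$ integers $b_j$ computed so far (all of them if there are fewer). These lists satisfy (6). By Lemma 2, $\mathcal O(h^{-M(\theta)})$ states suffice.

To define $\kappa^0$ on all arguments, replace a new list that violates (6) by a nearest list that satisfies it, and project $w_k$ onto $[-5,5]$. Neither operation affects the runs considered above, since they satisfy $|y_k|\le3$ and $|d_k|\le2$. ∎

### 3.3 Global convergence

Two defects remain. The law $\kappa^0$ needs a prescribed initial state, and it uses some memory even when $M(\theta)=0$. Both are removed by offsetting the sliding variable.

**Proposition 1.** *There is $\alpha_0$, depending only on $s$, with the following property. Let $\theta\in[\theta_0,s]$, $N\ge h^{-pM(\theta)}$ and $\alpha\ge\alpha_0$. Then there is an $N$-state controller with $\|u_k\|\le\alpha$ such that, for every initial state and every $\xi\in\Xi_s$, the bound $\|y_k\|\lesssim h^\theta$ holds for all but $\mathcal O(1+\|y_0\|)$ indices $k$.*

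*Proof.* We control each component separately, with $N'=\lfloor N^{1/p}\rfloor\ge\frac12h^{-M(\theta)}$ states. After adding unused states, we may write the memory of $\kappa^0$ as a pair

$$(q,i)\in\{1,\dots,N'\}\times\{0,\dots,J-1\},$$

where $J$ depends only on $s$. Only $q$ will be stored. Define offsets by

$$o(j,i)=16(jJ+i)\quad(1\le j\le r+1),\qquad o(r+2,i)=3\bar\varepsilon i .$$

The *cell* $I(j,i)$ is the closed interval centred at $o(j,i)$, with radius $7$ if $j\le r+1$ and radius $\bar\varepsilon$ if $j=r+2$. The union of the cells with $j=r+2$ is the *core*. It lies within $\mathcal O(h^\theta)$ of the origin. For small $h$ the core is contained in $[-1,1]$ and all cells are disjoint.

Put $Y=16(r+2)J$ and $\alpha_0=2Y$. The controller has three cases.

1. If $y\in I(j,i)$, compute $(w,(q_+,i_+))=\kappa^0(y-o(j,i),(q,i))$. Store $q_+$ and choose $u$ so that $y+u=w+o(\min(j+1,r+2),i_+)$.
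2. If $|y|\le Y$ and $y$ is in no cell, *restart*. That is, compute $(w,(q_+,i_+))=\kappa^0(0,q^0)$, store $q_+$, and choose $u$ so that $y+u=w+o(1,i_+)$.
3. If $|y|>Y$, apply (4) and keep $q$.

Since $|w|\le5$ and $|d|\le2$, the interval $[-Y,Y]$ is invariant, and $|u|\le2Y$ on it. Case 3 leads into this interval within $1+|y_0|/(\alpha-2)$ steps.

Suppose that a restart occurs. By induction, the trajectory that follows is the run of Lemma 4 for the shifted sequence $d$, plus the offsets. Indeed, that run always lies within the radius of the intended cell, so the pair $(j,i)$ is decoded correctly. The trajectory thus enters the core after $r+2$ steps and stays there.

Before any restart, a point of $I(j,\cdot)$ with $j\le r$ moves to $I(j+1,\cdot)$. A point of $I(r+1,\cdot)$ or of the core moves to $[-8,8]$, where it either lies in the core or causes a restart. Hence at most $2r+3$ samples lie in $[-Y,Y]$ outside the core. ∎

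**Remark 1.** The construction does not need infinitely precise measurements. Suppose the controller measures $y_k+n_k$ with $\|n_k\|\le2^{-r-2}h^s$. This signal obeys (3) with the perturbation $d_k+\Delta n_k$, whose components are admissible by Lemma 1. Proposition 1 therefore remains true.

## 4 Limits of performance

In this section $\kappa$ is any $N$-state controller, with no bound on its input. We fix one initial state and assume that, for some $\epsilon>0$,

$$\limsup_{k\to\infty}\|y_k\|<\epsilon\qquad\text{for every }\xi\in\Xi_s.\tag{12}$$

### 4.1 Test perturbations

Let $\mathcal K=\{k:[t_k,t_{k+1}]\subset[1,2]\}$. For $a=(a_0,\dots,a_{r-1})\in(\mathbb R^p)^r$, write $f_a(t)=\sum_j a_jt^j$.

**Lemma 5.** *There is a constant $c_0\in(0,1)$ with the following property. Under (12), there are a closed-loop state and a family of perturbations in $\Xi_s$, depending linearly on parameters $\|a\|\le c_0$ and $\|\nu_k\|\le c_0h^s$ ($k\in\mathcal K$), such that:*

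1. *$d_k=f_a(t_k)+\nu_k$ for $k\in\mathcal K$, and the other $d_k$ depend only on $a$;*
2. *from that state, $\|y_k\|\le\epsilon$ whenever $0<t_k\le3$, for all values of the parameters.*

*In particular, $\epsilon\ge c_0h^s$.*

*Proof.* On polynomials of degree less than $r$, the operator $f\mapsto\int_0^1K_h(\tau)f(\cdot+h\tau)\,\mathrm d\tau$ equals $I+\mathcal O(h)$. Multiply the preimage of $f_a$ by a fixed smooth function that equals $1$ on $[1,2]$ and is supported in $(0,3)$. For each $k\in\mathcal K$, add

$$\phi\Big(\frac{t-t_k}h\Big)\Big(\int_0^1K_h\phi\Big)^{-1}\nu_k,$$

where $\phi$ is a fixed smooth function supported in $(0,1)$ with integral one. The resulting function, called a *block*, satisfies item 1.

The $j$-th derivative of the added terms is $\mathcal O(c_0h^{s-j})$ for $j\le r$. Moreover $\min(h^{s-r+1},h^{s-r}\tau)\le\tau^{s-r+1}$ for all $\tau>0$. So every block lies in $\frac12\Xi_s$ if $c_0$ is small. Blocks vanish near their endpoints, so any concatenation of blocks, each lasting $\lceil3/h\rceil$ steps, lies in $\Xi_s$.

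Suppose that every finite concatenation could be followed by a block during which $\|y_k\|>\epsilon$ at some sample. We would obtain an infinite concatenation that contradicts (12). Hence some finite concatenation leads to a state satisfying item 2. Finally, changing only $\nu_k$ translates $y_{k+1}$ by the same amount, which forces $\epsilon\ge c_0h^s$. ∎

### 4.2 Entropy estimates

Assume now that $\epsilon=h^\theta$ with $\theta\in[\theta_0,s]$, and put $L=p\ln(1/h)$. Draw $a$ and the $\nu_k$ independently and uniformly from their cubes. Let

$$X_k=(y_k,q_k),\qquad X_k^m=(X_k,\dots,X_{k+m-1}).$$

Below, $m\le r+1$, and $k$ ranges over the set $\mathcal K'$ of indices such that $k-1,\dots,k+r+1\in\mathcal K$. This set has $\asymp1/h$ elements. All the estimates also hold with $k+1$ in place of $k$.

Entropies $H$ are taken with respect to a product measure. We use counting measure for discrete variables, and Lebesgue measure divided by $(2c_0h^s)^p$ for each $y_k$. The chain rule holds, conditioning does not increase entropy, and discrete conditional entropies are nonnegative [19].

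Given $a$ and the past, $y_{k+1}$ is uniform on a cube of measure one. Hence, given $a$, the window $X_k^m$ together with any discrete variables has a density bounded by one, and so a nonnegative entropy. The supports have finite measure, so all entropies below are finite. The memory states in a window are determined by $q_k$ and the values of $y$. Therefore

$$0\le H(X_k^m)\le\ln N+m(s-\theta)L+\mathcal O(1).\tag{13}$$

For $0\le x\le s$ and $1\le m\le r$, quantize the perturbation componentwise:

$$Z_k^m(x)=\big(\lfloor h^{-x}d_k\rfloor,\dots,\lfloor h^{-x}d_{k+m-1}\rfloor\big),\qquad Z_k(x)=Z_k^r(x).$$

**Lemma 6.** *One has $H(Z_k^m(x))=g_m(x)L+\mathcal O(1)$. Moreover, the following entropies are $\mathcal O(1)$:*

1. *$H(Z_{k+1}(x)\mid Z_k(x))$ and $H(Z_k(s)\mid a)$;*
2. *$H(Z_k^m(\theta)\mid X_k^m)$;*
3. *$H(Z_k(x)\mid X_k^{m+1})$, provided that $x\le\min(m,s)$.*

*Proof.* The upper bound on $H(Z_k^m(x))$ is Lemma 2. For the lower bound, consider the linear map

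$$a\mapsto\big(h^{-i}\Delta^if_a(t_k)\big)_{0\le i<r}.$$

It is triangular, with diagonal entries $i!$ and bounded coefficients. The image of $a$ thus has a bounded density and a bounded support. A value of $Z_k^m(x)$ fixes its $i$-th component up to $\mathcal O(h^{x-i})$ for each $i<m$. Every value therefore has probability $\mathcal O(h^{p\,g_m(x)})$, which gives the lower bound.

In items 1–3, the conditioning leaves a bounded number of possible values. For item 1, use $\|\Delta^rd_k\|\le2h^s$ and $\|\nu_k\|\le h^s$. For item 2, the state $X_j$ determines $y_j+u_j$, which is within $h^\theta$ of $-d_j$. For item 3, the window determines $d_k,\dots,d_{k+m-1}$ exactly by (3). The next $r-m$ values follow up to $\mathcal O(h^x)$, because $\|\Delta^md_j\|\le2h^x$. ∎

Let $F_m(x)$ be the average of $H(X_k^m\mid Z_k(x))$ over $k\in\mathcal K'$, and let $F_0=0$.

**Lemma 7.** *Suppose that $\ln N\le M(s)L$. Then*

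$$\frac{F_m(x)}m\ge\frac{F_{m+1}(x)}{m+1}-\mathcal O(1)\qquad(1\le m\le r),\tag{14}$$

$$F_{m+1}(x_{m-1})=F_{m+1}(x_m)+m\ell_mL+\mathcal O(1)\qquad(\mu\le m\le r),\tag{15}$$

$$F_{r+1}(s)\ge-\mathcal O(1).\tag{16}$$

*Proof.* Write $Z_k=Z_k(x)$. Then

$$H(X_{k+m}\mid X_k^m,Z_k)\le H(X_{k+m}\mid X_{k+1}^{m-1},Z_k)\le H(X_{k+m}\mid X_{k+1}^{m-1},Z_{k+1})+H(Z_{k+1}\mid Z_k).$$

The last term is $\mathcal O(1)$. By (13) and Lemma 6, all these entropies are $\mathcal O(L)$ in absolute value. Shifting $k$ by one therefore changes their averages by $\mathcal O(hL)=\mathcal O(1)$. Averaging and using the chain rule, we get

$$F_{m+1}(x)-F_m(x)\le F_m(x)-F_{m-1}(x)+\mathcal O(1).$$

Up to $\mathcal O(1)$, each increment is thus at most the mean of the preceding ones. This is (14).

Next, for $x\le\min(m,s)$, Lemma 6 gives

$$H(X_k^{m+1}\mid Z_k(x))=H(X_k^{m+1})+H(Z_k(x)\mid X_k^{m+1})-H(Z_k(x))=H(X_k^{m+1})-g_r(x)L+\mathcal O(1).$$

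Both $x_{m-1}$ and $x_m$ lie in $[m-1,m]$, where $g_r$ has slope $m$. Subtracting the two identities gives (15).

Finally,

$$H(X_k^{r+1}\mid Z_k(s))\ge H(X_k^{r+1}\mid Z_k(s),a)=H(X_k^{r+1},Z_k(s)\mid a)-H(Z_k(s)\mid a)\ge-\mathcal O(1).\qquad∎$$

**Proposition 2.** *If (12) holds with $\epsilon=h^\theta$ and $0\le\theta\le s$, then*

$$\ln N\ge p\,M(\theta)\ln(1/h)-\mathcal O(1).$$

*Proof.* We may assume that $\theta>\theta_0$ and $\ln N\le M(s)L$, since the claim is otherwise immediate. Let $j=\lceil\theta-\Gamma(\theta)\rceil$, so that $1\le j\le\mu$.

Use (14) to pass from $F_j(\theta)/j$ to $F_{\mu+1}(\theta)/(\mu+1)$. Then alternate (15) and (14), and finish with (16). By (5),

$$\frac{F_j(\theta)}j\ge L\sum_{m=\mu}^r\frac{m\ell_m}{m+1}-\mathcal O(1)=\big(s-\theta-\Gamma(\theta)\big)L-\mathcal O(1).$$

Since $Z_k^j(\theta)$ is a part of $Z_k(\theta)$, Lemma 6 bounds the mutual information from below:

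$$H(X_k^j)-H(X_k^j\mid Z_k(\theta))\ge H(Z_k^j(\theta))-H(Z_k^j(\theta)\mid X_k^j)\ge g_j(\theta)L-\mathcal O(1).$$

Average over $k$, and combine the two estimates with (13). The terms $j(s-\theta)L$ cancel, and we obtain

$$\ln N\ge\big(g_j(\theta)-j\Gamma(\theta)\big)L-\mathcal O(1)=L\sum_{i=0}^{j-1}\big(\theta-\Gamma(\theta)-i\big)-\mathcal O(1).$$

The last sum is $M(\theta)$. ∎

## 5 Optimal accuracy

### 5.1 Exactly known plant

**Theorem 1.** *Consider the sampled plant (1), with $CB$ nonsingular, the exact equivalent control, and $\xi\in\Xi_s$. For $N\ge1$ let*

$$\theta^*=\max\Big\{\theta\in[0,s]:\ M(\theta)\le\frac{\ln N}{p\ln(1/h)}\Big\}.$$

*Then, uniformly in $N$ and in all sufficiently small $h$,*

$$\mathcal E(h,N)\asymp h^{1+\theta^*}.$$

*The lower bound holds from each single initial state and without any input constraint. The upper bound is attained with $\|u_k\|\le\alpha_0(s)$, at all but $\mathcal O(1+\|\sigma_0\|/h)$ sampling instants.*

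*Proof.* One has $\theta^*\ge\theta_0$, so Proposition 1 gives the upper bound.

For the lower bound, suppose that (12) holds with $\epsilon<h^{\theta^*}$. Define $\theta\in[\theta^*,s]$ by $h^\theta=\max(\epsilon,h^s)$. Lemma 5 gives $\epsilon\ge c_0h^\theta$. If $\theta>\theta^*$, then $\ln N=M(\theta^*)L$, and Proposition 2 yields

$$(\theta-\theta^*)L\le\big(M(\theta)-M(\theta^*)\big)L\le\mathcal O(1).$$

In both cases $\epsilon\gtrsim h^{\theta^*}$. It remains to recall that $\|\sigma_k\|\asymp h\|y_k\|$. ∎

For memoryless controllers the optimal accuracy is of order $h^{1+\theta_0}$, where $\theta_0=\Gamma(\theta_0)$. Solving this equation gives:

| $s$ | $0<s\le1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| $1+\theta_0$ | $1+s/3$ | $14/9$ | $31/18$ | $167/90$ | $59/30$ | $1159/560$ |

As $s\to\infty$, the equation reads $\theta_0=\ln(s/\theta_0)+o(1)$, so $\theta_0=\ln s-\ln\ln s+o(1)$. Every order of accuracy is therefore reached without memory once the perturbation is smooth enough. At the other end, the best possible order $h^{1+s}$ costs $p\,g_r(s)\log_2(1/h)+\mathcal O(1)$ bits. For integer $s$, one has $g_r(s)=s(s+1)/2$.

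**Remark 2.** The theorem makes no claim between sampling instants, where a zero-order hold in general leaves a ripple of order $h^2$. The lower bound covers controllers whose part $u^s$ observes only $\sigma$. When $p=n$, this is the full state.

### 5.2 Comparison with the implicit controller

In the continuous-time sliding phase one has $u^s=-\xi$. Following the convergence analysis in [6], we measure the input error by

$$\mathcal U(\kappa)=\sup_{y_0,\,q_0,\,\xi\in\Xi_s}\ \limsup_{t\to\infty}\|u^s(t)+\xi(t)\|.$$

By (3) and Lemma 1, for $t\in[t_k,t_{k+1})$,

$$u^s(t)+\xi(t)=y_{k+1}-y_k+\mathcal O(h^{\min(1,s)}).\tag{17}$$

The implicit controller has $\mathcal A\lesssim h$ and $\mathcal U\lesssim h^{\min(1,s)}$. The next theorem gives the best compromise between the two errors. Its constants, and the threshold on $h$, may also depend on $\rho$ and $c$.

**Theorem 2.** *In the setting of Theorem 1, let $\theta_0\le\rho\le\min(1,s)$ and $c>0$.*

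1. *Every memoryless controller with $\mathcal U\le ch^\rho$ has $\mathcal A\gtrsim h^{1+\Gamma(\rho)}$.*
2. *There is a memoryless controller, with inputs bounded independently of $h$, such that $\mathcal U\lesssim h^\rho$ and $\mathcal A\lesssim h^{1+\Gamma(\rho)}$.*

*Proof.* 1. Write the controller as $u=\kappa(y)$. Let $D$ be any number exceeding the worst-case value of $\limsup\|y_k\|$, which we may assume finite. By (17), there is $\tau\asymp h^\rho$, with $\tau\ge h^\rho$, exceeding the worst-case value of $\limsup\|y_{k+1}-y_k\|$.

We build a second controller. Its memory is an offset $o\in\tau\mathbb Z^p$ with $\|o\|\le D+\tau$, so it has at most $(2D/\tau+3)^p$ states. On measuring $\tilde y$, it sets $y=\tilde y+o$, stores an allowed offset $o_+$ nearest to $y$, and applies $\kappa(y)+o-o_+$.

Then $y_k=\tilde y_k+o_k$ is a trajectory of $\kappa$. For large $k$,

$$\|\tilde y_{k+1}\|\le\|y_{k+1}-y_k\|+\|y_k-o_{k+1}\|\le\tfrac32\tau .$$

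Apply Proposition 2 with $h^\theta=2\tau$, so that $\theta=\rho+\mathcal O(1/L)$. Since $M(\theta)\ge\theta-\Gamma(\theta)$, we get $2D/\tau+3\gtrsim h^{\Gamma(\rho)-\rho}$. Hence $D+\tau\gtrsim h^{\Gamma(\rho)}$. Theorem 1 gives $D\gtrsim h^{\theta_0}\gtrsim\tau$, and so $D\gtrsim h^{\Gamma(\rho)}$.

2. If $\rho=s$, use (4). Otherwise $\Gamma(\rho)>0$. We work componentwise with the law $\kappa^0$ for $\theta=\rho$, so that $\mu=1$.

Up to time $r+1$ this law needs only its counter, since $b_r$ is computed from $y_{r+1}$. Afterwards its memory is a pair $(b,i)$, where $|b|\le1+2/\eta$ and $0\le i<J:=(r+1)!$. We repeat the construction of Proposition 1 and store nothing. There is one cell of radius $7$, centred at $16j$, for each $1\le j\le r+1$. The core has one cell of radius $\bar\varepsilon$, centred at $3\bar\varepsilon(Jb+i)$, for each pair $(b,i)$.

The core has size $\mathcal O(\bar\varepsilon+\bar\varepsilon/\eta)=\mathcal O(h^{\Gamma(\rho)})$. The proof of Proposition 1 shows that the input is bounded and that every trajectory eventually stays in the core. This gives the bound on $\mathcal A$.

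To bound $\mathcal U$, consider any trajectory that stays in the core, whether or not it has restarted. In the cell $(b,i)$, the formulas defining $\kappa^0$ give $|\varepsilon P-\eta b|\le R\varepsilon/2=\mathcal O(\eta)$. So the new value of $b$ differs from the old one by $\mathcal O(1)$, and $w=-\eta b+\mathcal O(\eta)$. Both relations survive the projections in Lemma 4. With $\delta=3J\bar\varepsilon/\eta=\mathcal O(h^{\Gamma(\rho)})$, they imply

$$u_k=w_k+\mathcal O(h^\rho),\qquad y_k=-\delta w_k+\mathcal O(h^\rho).$$

The bounded sequence $\pi_k=w_k+d_k$ therefore satisfies

$$\pi_k=y_{k+1}-y_k+\mathcal O(h^\rho)=-\delta(\pi_{k+1}-\pi_k)+\mathcal O(h^\rho),$$

where we used $|\Delta d_k|\le2h^\rho$. For small $h$ one has $\delta\le1/4$, and so $\limsup|\pi_k|=\mathcal O(h^\rho)$. Now (17) gives the claim. ∎

For Lipschitz perturbations, the optimal compromise is $\mathcal A\asymp h^{(3-\rho)/2}$ for an input error of order $h^\rho$, with $1/3\le\rho\le1$. The implicit controller is the endpoint $\rho=1$.

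**Corollary 1.** *The order $h$ of the implicit controller is the optimal accuracy among memoryless controllers with $\mathcal U=\mathcal O(h^{\min(1,s)})$ if and only if $s\le1$.*

*Proof.* If $s\le1$, apply item 1 of Theorem 2 with $\rho=s$. If $s>1$ and $\theta_0\le1$, apply item 2 with $\rho=1$, for which $\Gamma(1)>0$. If $\theta_0>1$, use Theorem 1 and (17). ∎

**Remark 3.** In [6], input chattering is also measured by the variation of $u^s$. The memoryless controller of Theorem 1 eventually has $u_k=-d_k+\mathcal O(h^{\theta_0})$, while the implicit one has $u_k=-d_{k-1}$. Their long-run variations per unit time thus differ by $\mathcal O(h^{\theta_0-1})$. For $s\ge6$ this difference tends to zero, and the accuracy improves from $\mathcal O(h)$ to $o(h^2)$.

### 5.3 Uncertain input gain

The controllers of Section 3 rely on the model. The next result shows that this cannot be avoided when the input gain fluctuates.

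**Proposition 3.** *Consider the scalar plant $\dot\sigma=\gamma(t)(u^s+\xi)$, where $\gamma$ is an unknown measurable function with values in $[1,1+\delta]$, $\delta>0$, and $\xi\in[-1,1]$ is constant. For every $h>0$, every $N$-state controller and every initial state,*

$$\sup_{\gamma,\,\xi}\ \limsup_{k\to\infty}|\sigma_k|\ge\frac{\delta h}{20N}.$$

*Proof.* With $y=\sigma/h$, the dynamics is $y_{k+1}=y_k+\gamma_k(u_k+\xi)$, where each $\gamma_k\in[1,1+\delta]$ is arbitrary. Let $\epsilon$ exceed the worst-case value of $\limsup|y_k|$. Fix $\xi\ne-u_0$.

Say that a closed-loop state is *at rest* if $u+\xi=0$ there and at all later states. The initial state is not at rest, and neither is any reachable state with $|y|>\epsilon$. Hence there is a reachable state, not at rest, after which $|y|\le\epsilon$ for all gains. Otherwise we could produce infinitely many samples with $|y|>\epsilon$.

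Let $\lambda_\xi\in(0,\infty)$ be the supremum of $|u+\xi|$ over this state and all states reachable from it. Choose one of them with $|u+\xi|\ge\lambda_\xi/2$. As the next gain varies, its successors fill a segment $T_\xi\subset[-\epsilon,\epsilon]\times Q$ of length at least $\delta\lambda_\xi/2$. In particular $\lambda_\xi\le4\epsilon/\delta$. On $T_\xi$, the value of $-u$ lies in $[\xi-\lambda_\xi,\xi+\lambda_\xi]$.

By Vitali's covering lemma, a countable disjoint family of these intervals, once enlarged five times, covers $[-1,1]\setminus\{-u_0\}$. Its radii add up to at least $1/5$. The corresponding segments $T_\xi$ are disjoint, because $u$ takes disjoint sets of values on them. Therefore $2\epsilon N\ge\delta/10$. ∎

On this plant, the law (4) with $\alpha>1$ has bounded steps and moves $y$ towards the origin by at least $\alpha-1$ whenever $|y|>\alpha$. Its accuracy is thus $\mathcal O(h)$, which is order-optimal for every fixed $N$.

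## 6 Conclusion

For an exactly known LTI plant of relative degree one, the accuracy attainable at the sampling instants with an $N$-state controller has been determined up to a constant factor, for every smoothness of the matched perturbation. The low digits of the sliding variable act as a memory, whose capacity is the harmonic integral $\Gamma$. The result also settles the compromise between input error and accuracy for memoryless laws with $\theta_0\le\rho\le\min(1,s)$. In this sense the implicit controller of [6] is order-optimal up to Lipschitz smoothness, and not beyond.

The constants and the gain $\alpha_0$ in our construction are large, and Proposition 3 shows that its advantage depends on the model. Its role is to prove that the lower bound is exact. The best constants, the case of an unknown but constant input gain, and higher relative degrees remain open.
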